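\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{DEF}{Definition}
\newtheorem{OBS}{Observation}
\newtheorem{THE}{Theorem}

\newcommand{\cn}{\mathrm{Cn}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\mb}[1]{\mathbb{#1}}
\newcommand{\cro}{\ast_c}
\newcommand{\cco}{\div_c}
\newcommand{\meo}{\dotplus}
\newcommand{\rem}{\mathbin{\angle}}
\newcommand{\psum}{\mathbin{\bowtie}}

\begin{document}

\title{\textbf{A full representation theorem for internal choice revision on belief bases}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Internal choice revision revises a belief base by a set of sentences, only some of which have to be accepted. Zhang characterized this operation for consistent bases and finite inputs, and left the general case open. We prove a representation theorem for all bases and all inputs, and a corresponding theorem for choice contraction. The setting is the original one: a countable propositional language, and a compact supraclassical logic with the deduction property. The postulates rest on an infinitary rule that restores the upper bound property, and on an identity that recovers the underlying contraction even when the base is inconsistent. We also determine how far Zhang's own postulates reach. On consistent bases they characterize the operation for finitely covered inputs, and for every other input there is a consistent base on which they cannot be satisfied. For classical logic, our seven postulates are independent, and no countable ordinal bounds the heights of the derivations that the rule requires.
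\end{abstract}

\section{Introduction}

In choice revision, a notion due to \cite{fuhrmann}, an agent receives a set of sentences and has to accept at least one of them. She is free to reject the others. This distinguishes it from the revision of \cite{agm}, where a single sentence is always accepted, and from package revision \cite{hansson}, where the whole set is accepted. It also differs from selective revision \cite{selective}, where acceptance may be partial but the input is one sentence.

Choice revision of belief sets by finite inputs is studied in \cite{zhang19}. For belief bases, \cite{zhang} gives two constructions. \emph{External} choice revision expands first and contracts afterwards, and is axiomatized there on its whole domain. \emph{Internal} choice revision first makes room by a choice contraction in the sense of \cite{fh}, and then adds part of the input. Its representation theorem is restricted to consistent bases and finite inputs. The underlying theorem on choice contraction of bases is restricted to finite inputs too. Zhang poses the extension of both theorems to the general case as a problem. Later work has treated selective revision of bases \cite{resinaetal}, non-prioritized multiple revision more broadly \cite{resina}, and the semantics of prioritized revision with possibly infinite bases \cite{frs}. We know of no earlier characterization of either of the two operations for all bases and all inputs.

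There are two obstacles. The first comes from infinite inputs. Representation proofs for partial meet operations rely on the upper bound property \cite{am}: a subset of the base that meets the goal of the contraction can be extended to a maximal such subset. Zhang observed that this fails for choice contraction by infinite sets. The second comes from inconsistent bases. The expansion may then put back sentences that the contraction has removed, so that the part of the base found in the outcome is no longer the result of the contraction.

We remove both restrictions without changing the construction. For the first obstacle we add one infinitary rule to the logic, and prove that the upper bound property holds for the resulting relation on all bases and inputs (Theorem~\ref{ubp}). For the second we show that the contraction consists of those sentences that are in the outcome however the input is worded. This gives representation theorems for choice contraction (Theorem~\ref{contraction}) and for internal choice revision (Theorem~\ref{main}, the main result). Both also cover the unified operators.

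Three of our seven postulates refer to the infinitary rule, so we ask when it can be avoided. Call an input \emph{finitely covered} if it has a finite subset whose disjunction follows from each of its members. For such inputs the rule can be dropped, and on consistent bases Zhang's postulates remain sound and complete (Theorem~\ref{finitary}). For every other input there is a consistent base on which no operator at all satisfies them (Theorem~\ref{boundary}). In classical logic there is even a consistent base for which the inputs with a consistent outcome form a complete analytic set. It follows that the iteration of the rule cannot be stopped at any countable ordinal (Theorem~\ref{analytic}).

Several ingredients are borrowed. The construction and the pattern of the postulates are Zhang's, and the canonical selection function is that of \cite{agm} and \cite{hansson}. The completeness proof for our rule follows the method used for $\omega$-logic by \cite{henkin} and \cite{orey}. The idea of reading off the contraction from a different input has a precedent in Zhang's treatment of making up one's mind, where the input $\{\top,\neg\top\}$ serves this purpose for the inputs $\{\varphi,\neg\varphi\}$.

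Section~\ref{prelim} recalls the construction and the known theorem. Section~\ref{tools} develops the two tools and treats choice contraction. Section~\ref{charact} contains the main theorem and its finitary special cases, and Section~\ref{limits} the two negative results. Section~\ref{concl} draws conclusions. The longer proofs are in the appendix.

\section{Preliminaries}\label{prelim}

The language $\LL$ is built from a countably infinite set of variables by the usual connectives. Equivalent sentences are not identified. We fix a tautology $\top$ and a contradiction $\bot$. Belief bases and inputs are arbitrary subsets of $\LL$.

Throughout, $\cn$ is a Tarskian consequence operation on $\LL$ that is supraclassical and compact and has the deduction property. We write $X\vdash\alpha$ for $\alpha\in\cn(X)$, and $X\Vdash A$ for $A\subseteq\cn(X)$. We write $A\equiv B$ if each member of either set is equivalent to a member of the other. Put $n(A)=\{\neg\psi\mid\psi\in A\}$.\footnote{Zhang's negation set also contains the finite disjunctions of these sentences, and consists of $\top$ when $A=\emptyset$. It has the same consequences as ours. Hence it gives the same remainders and the same revision operators.} A set $X$ is \emph{compatible} with $A$ if $X\cup\{\psi\}$ is consistent for some $\psi\in A$. Equivalently, $X\nVdash n(A)$.

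\begin{DEF}[\cite{fh,zhang}]\leavevmode
\begin{enumerate}
\item $K\rem A$ is the set of inclusion-maximal $X\subseteq K$ with $X\nVdash A$. Its members are called remainders.
\item $K\psum A$ is the set of all $X$ with $K\subseteq X\subseteq K\cup A$ and $X\cap A\neq\emptyset$.
\item A selection function $\gamma$ assigns to each $K\subseteq\LL$ and each non-empty $\mb{Y}\subseteq\mathcal{P}(\LL)$ a non-empty subset $\gamma(K,\mb{Y})$ of $\mb{Y}$, and has $\gamma(K,\emptyset)=\{K\}$.
\end{enumerate}
\end{DEF}

\begin{DEF}[\cite{fh,zhang}]\leavevmode
\begin{enumerate}
\item A choice contraction is an operator $K\cco A=\bigcap\gamma(K,K\rem A)$, with $\gamma$ a selection function. It is unified if $K_1\cco A=K_2\cco B$ whenever $K_1\rem A=K_2\rem B\neq\emptyset$.
\item A partial expansion is an operator $K\meo A=\bigcup\gamma(K,K\psum A)$, with $\gamma$ a selection function. It is consistency-preserving if $K\meo A$ is consistent whenever $K\psum A$ has a consistent member.
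\item An internal choice revision is an operator
\[K\cro A=(K\cco n(A))\meo A,\]
with $\cco$ a choice contraction and $\meo$ a consistency-preserving partial expansion. It is unified if $\cco$ can be taken unified.\footnote{Zhang also requires the partial expansion to be unified, and proves that every partial expansion is \cite[Observation 4]{zhang}.}
\end{enumerate}
\end{DEF}

An operator defined only on some pairs $(K,A)$ is said to be of one of these kinds if it is the restriction of an operator of that kind. In our terminology, the theorem to be improved reads as follows. Our proofs do not depend on it.

\begin{THE}[{\cite[Theorem 4]{zhang}}]\label{old}
An operator $\cro$ on consistent bases with finite inputs is an internal choice revision iff it satisfies:
\begin{enumerate}
\item[(Z1)] $K\cro A\subseteq K\cup A$.
\item[(Z2)] If $A\neq\emptyset$, then $A\cap(K\cro A)\neq\emptyset$.
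\item[(Z3)] $K\cro A=(K\cap(K\cro A))\cro A$.
\item[(Z4)] If $A\not\equiv\{\bot\}$, then $K\cro A$ is consistent.
\item[(Z5)] If $A\cap K\neq\emptyset$ and $A\subseteq B\subseteq A\cup K$, then $K\cro A=K\cro B$.
\item[(Z6)] If the same subsets of $K$ are compatible with $A$ as with $B$, then $K\cap(K\cro A)=K\cap(K\cro B)$.
\item[(Z7)] If $\varphi\in K\setminus(K\cro A)$, then some $K'$ with $K\cap(K\cro A)\subseteq K'\subseteq K$ is compatible with $A$, while $K'\cup\{\varphi\}$ is not.
\end{enumerate}
It is unified iff it also satisfies:
\begin{enumerate}
\item[(Z8)] If $K\cup W$ is consistent, $A$ has a consistent member, and no $\{\varphi\}$ with $\varphi\in W$ is compatible with $A$, then $K\cro A=(K\cup W)\cro A$.
\end{enumerate}
\end{THE}

We need some elementary facts, several of which appear in \cite{zhang}. Directly from the definition, $K\subseteq K\meo A\subseteq K\cup A$, and $K\meo A$ meets $A$ if $A\neq\emptyset$.

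\begin{OBS}\label{sums}
Let $A$ and $B$ be non-empty. Then $K\psum A=K\psum B$ iff either $A=B$, or both sets meet $K$ and $K\cup A=K\cup B$.
\end{OBS}

\begin{proof}[Proof for Observation \ref{sums}]
The union of $K\psum A$ is $K\cup A$. Moreover, $K\in K\psum A$ iff $A$ meets $K$, and in that case $K\psum A$ consists of all sets between $K$ and $K\cup A$. Finally, if neither $A$ nor $B$ meets $K$, then $K\cup A=K\cup B$ implies $A=B$.
\end{proof}

\begin{OBS}\label{basic}
Let $\cro$ be the internal choice revision generated by $\cco$ and $\meo$, and let $C=K\cco n(A)$.
\begin{enumerate}
\item $C\cco n(A)=C$.
\item For $A\neq\emptyset$, the set $K\cro A$ is consistent iff $K\rem n(A)\neq\emptyset$. For $A=\emptyset$ there is no remainder, and $K\cro A=K$.
\item If $K\subseteq K\cro A$, then $C=K$.
\item If $K$ is consistent, then $C=K\cap(K\cro A)$. If in addition $K$ meets $A$, then $C=K$.
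\end{enumerate}
\end{OBS}

\begin{proof}[Proof for Observation \ref{basic}]
A base compatible with $A$ is its own only remainder, so contraction by $n(A)$ leaves it unchanged. If $K\rem n(A)\neq\emptyset$, then $C$ lies in a remainder and is compatible with $A$. If $K\rem n(A)=\emptyset$, then $C=K$ and $K$ is not compatible with $A$. Part 1 follows.

\textit{2.} If there is a remainder, then $C\psum A$ has a consistent member, so $C\meo A$ is consistent. If there is none and $A\neq\emptyset$, then $K\cro A$ includes $K$ and a member of $A$, and so is inconsistent. No set is compatible with $\emptyset$, which gives the last claim.

\textit{3.} We may assume that there is a remainder. Then $K\cro A$ is consistent, includes $K$ and meets $A$. So $K$ is compatible with $A$.

\textit{4.} If $K$ meets $A$, then $K$ is compatible with $A$, and $C=K\subseteq K\cro A$. Otherwise the claim follows from $C\subseteq K\cro A\subseteq C\cup A$.
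\end{proof}

\section{Tools for characterizing choice revision}\label{tools}

\subsection{An infinitary rule and choice contraction}

Let $\chi\in K$ and $\beta\in A$. An agent who gives up as little of $K$ as possible either keeps $\chi$, or keeps finitely many beliefs that would yield $\beta$ together with $\chi$. A sentence that she is committed to in each of these cases is one she cannot avoid. We turn this argument by cases into a rule.

\begin{DEF}\label{rule}
Given $K$ and $A$, let $\vdash_{K,A}$ be the least relation between subsets $X$ of $K$ and sentences $\alpha$ that is closed under the following rules.
\begin{enumerate}
\item[(R1)] If $X\vdash\alpha$, then $X\vdash_{K,A}\alpha$.
\item[(R2)] Let $\chi\in K$ and $\beta\in A$. Suppose that $X\cup\{\chi\}\vdash_{K,A}\alpha$, and that $X\cup F\vdash_{K,A}\alpha$ for every finite $F\subseteq K$ with $F\cup\{\chi\}\vdash\beta$. Then $X\vdash_{K,A}\alpha$.
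\end{enumerate}
Put $\mb{S}(K,A)=\{X\subseteq K\mid X\nvdash_{K,A}\alpha\text{ for some }\alpha\in A\}$.
\end{DEF}

Without (R2), membership in $\mb{S}(K,A)$ would be the usual condition $X\nVdash A$. With (R2), the upper bound property holds unconditionally.

\begin{THE}[General upper bound property]\label{ubp}
For all $K$, $A$ and $X$, we have $X\in\mb{S}(K,A)$ iff $X\subseteq Y$ for some $Y\in K\rem A$.
\end{THE}

\begin{proof}[Proof for Theorem \ref{ubp}]
\textit{From left to right:} Fix $\alpha\in A$ with $X\nvdash_{K,A}\alpha$. Since $\LL$ is countable, the members of $K\times A$ can be listed as $(\chi_0,\beta_0),(\chi_1,\beta_1),\ldots$, where the list may be finite or empty. We define $X=X_0\subseteq X_1\subseteq\cdots\subseteq K$ with $X_i\nvdash_{K,A}\alpha$. Given $X_i$, some premise of (R2) for $\chi_i$ and $\beta_i$ must fail. So there is a set $X_{i+1}$ with $X_{i+1}\nvdash_{K,A}\alpha$ that has one of the forms
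\[X_i\cup\{\chi_i\}\qquad\text{or}\qquad X_i\cup F,\ \text{ where }F\subseteq K\text{ and }F\cup\{\chi_i\}\vdash\beta_i.\]
Let $Y=\bigcup_i X_i$. By (R1) no $X_i$ implies $\alpha$, so $Y\nvdash\alpha$ by compactness. Let $\chi\in K\setminus Y$ and $\beta\in A$. At the step for $(\chi,\beta)$ the second form was used, so $Y\cup\{\chi\}\vdash\beta$. Thus every proper extension of $Y$ within $K$ implies all of $A$, and $Y\in K\rem A$.

\textit{From right to left:} Let $Y\in K\rem A$. We show by induction on the rules that $X\subseteq Y$ and $X\vdash_{K,A}\alpha$ together imply $Y\vdash\alpha$. For (R1) this is monotony. Consider (R2) with $X\subseteq Y$. If $\chi\in Y$, apply the induction hypothesis to $X\cup\{\chi\}$. Otherwise $Y\cup\{\chi\}\vdash\beta$ by maximality. Compactness gives a finite $F\subseteq Y$ with $F\cup\{\chi\}\vdash\beta$, and we apply the induction hypothesis to $X\cup F$. Now take $\alpha\in A$ with $Y\nvdash\alpha$. Then $X\nvdash_{K,A}\alpha$ for every $X\subseteq Y$.
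\end{proof}

No remainder is properly included in another, so the remainders are exactly the maximal members of $\mb{S}(K,A)$. We shall use three consequences of the theorem:
\begin{enumerate}
\item[(S1)] $\mb{S}(K,A)$ is closed under subsets.
\item[(S2)] $\mb{S}(K,A)\neq\emptyset$ iff $K\rem A\neq\emptyset$.
\item[(S3)] $\mb{S}(K_1,A)=\mb{S}(K_2,B)$ iff $K_1\rem A=K_2\rem B$.
\end{enumerate}

The four familiar postulates for choice contraction now work on any domain, once $\vdash_{K,A}$ takes the place of $\vdash$.

\begin{THE}[Representation theorem for choice contraction]\label{contraction}
Let $\cco$ be an operator on an arbitrary set $\mb{D}\subseteq\mathcal{P}(\LL)\times\mathcal{P}(\LL)$.
\begin{enumerate}
\item $\cco$ is a choice contraction iff the following hold on $\mb{D}$:
\begin{enumerate}
\item[] $K\cco A\subseteq K$ (\textbf{$\cco$-inclusion}).
\item[] If $\mb{S}(K,A)\neq\emptyset$, then $K\cco A\in\mb{S}(K,A)$ (\textbf{$\cco$-success}).
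\item[] If $\mb{S}(K,A)=\mb{S}(K,B)$, then $K\cco A=K\cco B$ (\textbf{$\cco$-uniformity}).
\item[] If $\varphi\in K\setminus(K\cco A)$, then there is $K'\in\mb{S}(K,A)$ with $K\cco A\subseteq K'$ and $K'\cup\{\varphi\}\notin\mb{S}(K,A)$ (\textbf{$\cco$-relevance}).
\end{enumerate}
\item It is a unified choice contraction iff, in addition:
\begin{enumerate}
\item[] If $\mb{S}(K_1,A)=\mb{S}(K_2,B)\neq\emptyset$, then $K_1\cco A=K_2\cco B$ (\textbf{$\cco$-strong uniformity}).
\end{enumerate}
\end{enumerate}
\end{THE}

\subsection{The core of a revision}

Theorem~\ref{old} depends on the Harper-style identity $K\cco n(A)=K\cap(K\cro A)$. On inconsistent bases this identity fails, and so do four of the postulates. In the examples, $\cn$ is classical consequence and distinct letters denote distinct variables.

\medskip\noindent\textbf{Example 1:} Let $K=\{p\wedge q,\,p,\,\neg p\}$, $A=\{p\wedge q,\top\}$ and $B=A\cup\{\neg p\}$. For each of the inputs $A$, $B$ and $\{\top\}$, the remainders are $\{p\wedge q,p\}$ and $\{\neg p\}$. Select both, so that the contraction yields $\emptyset$. Choose $\meo$ with $\emptyset\meo A=\{p\wedge q\}$, $\emptyset\meo B=\{\neg p\}$ and $\{p\wedge q\}\meo A=A$. Then
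\[K\cro A=\{p\wedge q\},\quad K\cro B=\{\neg p\},\quad K\cro\{\top\}=\{\top\},\quad\{p\wedge q\}\cro A=A.\]
So (Z3), (Z5) and (Z6) fail. (Z7) fails for $\varphi=p$, since adding $p$ to a consistent set containing $p\wedge q$ leaves it consistent.
\medskip

Here $p\wedge q$ is in the outcome only because it occurs literally in the input. Such sentences can be filtered out by rewording the input. Put
\[A^{1}=\{\neg\neg\psi\mid\psi\in A\},\qquad A^{2}=\{\psi\wedge\psi\mid\psi\in A\}.\]
Then $A^1\equiv A\equiv A^2$ and $A^1\cap A^2=\emptyset$.

\begin{DEF}[Core]
A domain $\mb{K}\times\mb{A}$ of bases and inputs is admissible if $\mb{K}$ is closed under subsets and $A^1,A^2\in\mb{A}$ for all $A\in\mb{A}$. For an operator $\cro$ on such a domain, the core of $K$ under $A$ is
\[K\ominus A=\bigcap\{K\cro B\mid B\in\mb{A},\ B\equiv A\}.\]
\end{DEF}

The full domain $\mathcal{P}(\LL)\times\mathcal{P}(\LL)$ is admissible, as is the domain of Theorem~\ref{old}. The core is defined from $\cro$ alone, so it can be used in postulates.

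\begin{OBS}\label{core}
Let $\cro$ be an operator on an admissible domain $\mb{K}\times\mb{A}$, and let $K\in\mb{K}$ and $A\in\mb{A}$.
\begin{enumerate}
\item If $D\subseteq K\cro B\subseteq D\cup B$ for all $B\in\mb{A}$ with $B\equiv A$, then
\[K\ominus A=(K\cro A^1)\cap(K\cro A^2)=D.\]
\item If $\cro$ is an internal choice revision generated by $\cco$ and $\meo$, then $K\ominus A=K\cco n(A)$.
\item If $\cro$ satisfies (Z1), then $K\ominus A\subseteq K\cap(K\cro A)$.
\end{enumerate}
\end{OBS}

\begin{proof}[Proof for Observation \ref{core}]
\textit{1.} We have
\[D\subseteq K\ominus A\subseteq(K\cro A^1)\cap(K\cro A^2)\subseteq(D\cup A^1)\cap(D\cup A^2)=D.\]
\textit{2.} If $B\equiv A$, then $K\rem n(B)=K\rem n(A)$, so $K\cco n(B)=K\cco n(A)$. Apply part 1 with this set as $D$.

\noindent\textit{3.} By definition $K\ominus A\subseteq K\cro A$. Also $K\ominus A\subseteq(K\cup A^1)\cap(K\cup A^2)=K$.
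\end{proof}

Thus an internal choice revision determines its contraction step on every base, and two revisions suffice to find it.

\section{Characterizing internal choice revision}\label{charact}

\subsection{Arbitrary bases and inputs}

\begin{DEF}[Tenable set]
Put $\mb{T}(K,A)=\mb{S}(K,n(A))$. The members of $\mb{T}(K,A)$ are the subsets of $K$ that are tenable for $A$.
\end{DEF}

So $X$ is tenable if some member of $A$ cannot be refuted from $X$, even with the help of (R2). By (R1), tenable sets are compatible with $A$. The next example shows that the converse fails. It also shows that (Z7) is too weak for infinite inputs even when remainders exist.

\medskip\noindent\textbf{Example 2:} Let $\kappa_m=v_0\wedge\cdots\wedge v_m$, $\varepsilon=r\vee\neg v_0$ and $\psi_m=\neg r\wedge\neg v_m$. Let $K=\{\varepsilon,\kappa_0,\kappa_1,\ldots\}$, which is consistent, and $A=\{\psi_0,\psi_1,\ldots\}$. The subsets of $K$ compatible with $A$ are $\{\varepsilon\}$ and the finite sets of sentences $\kappa_m$. So $\{\varepsilon\}$ is the only remainder, and every internal choice revision keeps $\varepsilon$. Yet the value $K\cro A=\{\psi_0\}$ satisfies (Z1), (Z2), (Z4) and (Z7). For (Z7), take $K'=\{\varepsilon\}$ when $\varphi=\kappa_m$, and $K'=\{\kappa_0\}$ when $\varphi=\varepsilon$.

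The last witness is not tenable. To refute $\psi_m$ from $\{\kappa_0\}$, apply (R2) with $\chi=\kappa_m$ and $\beta=\neg\psi_{m+1}$. We have $\{\kappa_0,\kappa_m\}\vdash\neg\psi_m$. A set $F\subseteq K$ with $F\cup\{\kappa_m\}\vdash\beta$ contains $\varepsilon$ or some $\kappa_j$ with $j>m$, and in both cases $\{\kappa_0\}\cup F\vdash\neg\psi_m$.

\begin{THE}[Full representation theorem for internal choice revision]\label{main}
Let $\cro$ be an operator on $\mathcal{P}(\LL)\times\mathcal{P}(\LL)$, or on any other admissible domain.
\begin{enumerate}
\item $\cro$ is an internal choice revision iff the following hold on its domain:
\begin{enumerate}
\item[] $K\cro A\subseteq K\cup A$ (\textbf{$\cro$-inclusion}).
\item[] If $A\neq\emptyset$, then $A\cap(K\cro A)\neq\emptyset$ (\textbf{$\cro$-success}).
\item[] $K\cro A=(K\ominus A)\cro A$ (\textbf{$\cro$-iteration}).
\item[] If $\mb{T}(K,A)\neq\emptyset$, then $K\cro A$ is consistent (\textbf{$\cro$-consistency}).
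\item[] If $A$ and $B$ both meet $K$, $K\cup A=K\cup B$, and $K\subseteq(K\cro A)\cap(K\cro B)$, then $K\cro A=K\cro B$ (\textbf{$\cro$-coincidence}).
\item[] If $\mb{T}(K,A)=\mb{T}(K,B)$, then $K\ominus A=K\ominus B$ (\textbf{$\cro$-uniformity}).
\item[] If $\varphi\in K\setminus(K\ominus A)$, then there is $K'\in\mb{T}(K,A)$ with $K\ominus A\subseteq K'$ and $K'\cup\{\varphi\}\notin\mb{T}(K,A)$ (\textbf{$\cro$-relevance}).
\end{enumerate}
\item It is a unified internal choice revision iff, in addition:
\begin{enumerate}
\item[] If $\mb{T}(K_1,A)=\mb{T}(K_2,B)\neq\emptyset$, then $K_1\ominus A=K_2\ominus B$ (\textbf{$\cro$-strong uniformity}).
\end{enumerate}
\end{enumerate}
\end{THE}

By Observation~\ref{core}(3), $\cro$-inclusion ensures that the right-hand side of $\cro$-iteration is defined. The seven postulates correspond, in order, to (Z1)--(Z7). The core replaces $K\cap(K\cro A)$, tenability replaces compatibility, and coincidence is confined to revisions in which nothing is given up. Strong uniformity is modelled on the postulate of that name which Zhang uses for external choice revision.

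\begin{OBS}\label{independent}
Let $\cn$ be classical consequence. On the full domain, none of the seven postulates of Theorem~\ref{main}(1) follows from the other six.
\end{OBS}

Seven operators that show this are listed in the appendix.

\subsection{Finitely covered inputs}

\begin{DEF}
$A$ is finitely covered if there is a finite $A_0\subseteq A$ such that every member of $A$ implies $\bigvee A_0$. Here $\bigvee\emptyset=\bot$.
\end{DEF}

Finite sets are finitely covered. So is every set containing a tautology, and so is $\{p_0,\,p_0\wedge p_1,\,p_0\wedge p_2,\ldots\}$. The class is closed under finite unions and under the maps $A\mapsto A^1$ and $A\mapsto A^2$.

\begin{OBS}\label{covered}
If $A$ is finitely covered or $K$ is finite, then $\mb{T}(K,A)$ consists of exactly the subsets of $K$ that are compatible with $A$.
\end{OBS}

\begin{proof}[Proof for Observation \ref{covered}]
By Theorem~\ref{ubp} it suffices to extend each compatible subset of $K$ to a maximal one. For finite $K$ this is clear. Suppose that $A_0$ covers $A$. Then $X$ is compatible with $A$ iff $X\cup\{\bigvee A_0\}$ is consistent. By compactness this property passes to unions of non-empty chains, so Zorn's lemma applies.
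\end{proof}

\begin{THE}[Representation theorem for finitely covered inputs]\label{finitary}
Let $\mb{A}$ be the class of finitely covered sets, or the class of finite sets.
\begin{enumerate}
\item An operator on arbitrary bases with inputs in $\mb{A}$ is an internal choice revision iff it satisfies the seven postulates of Theorem~\ref{main}(1), with $\mb{T}(K,A)$ read as the family of subsets of $K$ compatible with $A$. It is unified iff it also satisfies (Z8) without the proviso that $K\cup W$ is consistent.
\item An operator on consistent bases with inputs in $\mb{A}$ is an internal choice revision iff it satisfies (Z1)--(Z7). It is unified iff it also satisfies (Z8).
\end{enumerate}
\end{THE}

Theorem~\ref{old} is the case of finite inputs in part 2.

\section{The limits of finitary postulates}\label{limits}

Theorem~\ref{finitary}(2) cannot be extended to a single further input, and no change of construction would help. The proof generalizes Zhang's counterexample to the upper bound property.

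\begin{THE}\label{boundary}
An input $A$ is finitely covered iff for every consistent $K$ there is a set which, taken as the value $K\cro A$, satisfies (Z2), (Z4) and (Z7).
\end{THE}

\begin{proof}[Proof for Theorem \ref{boundary}]
\textit{From left to right:} By Theorem~\ref{finitary}(2), the value of any internal choice revision will do.

\textit{From right to left:} Suppose that $A$ is not finitely covered. Then it is infinite and has a consistent member. Write $A=\{\psi_0,\psi_1,\ldots\}$, put $\delta_m=\neg(\psi_0\vee\cdots\vee\psi_m)$, and let $K=\{\delta_0,\delta_1,\ldots\}$. Since $\{\psi_0,\ldots,\psi_m\}$ does not cover $A$, the sentence $\delta_m$ is consistent with some member of $A$. It also implies $\delta_0,\ldots,\delta_m$. So every finite subset of $K$ is compatible with $A$, and $K$ is consistent by compactness. An infinite subset of $K$ implies every $\neg\psi_m$. Hence the compatible subsets of $K$ are exactly the finite ones.

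By (Z2) and (Z4), $K\cap(K\cro A)$ is compatible with $A$, and so finite. Take $\varphi\in K\setminus(K\cro A)$. Then (Z7) demands a finite set $K'$ such that $K'\cup\{\varphi\}$ is infinite, which is absurd.
\end{proof}

One might still hope to replace tenability by a simpler notion, for instance by allowing only a bounded number of nested applications of (R2). To make this precise, define $\vdash^{\xi}_{K,A}$ by recursion on the ordinal $\xi$. Let $X\vdash^{\xi}_{K,A}\alpha$ hold iff $X\vdash\alpha$, or there is an instance of (R2) with conclusion $X\vdash_{K,A}\alpha$ each of whose premises holds for $\vdash^{\eta}_{K,A}$ with some $\eta<\xi$. This is derivability with height at most $\xi$, and it is included in $\vdash_{K,A}$.

Identify $\mathcal{P}(\LL)$ with the Cantor space $2^{\LL}$. For fixed $K$, any condition on $A$ built from statements $\psi\in A$ by negation and countable quantification defines a Borel set. This covers quantification over sentences and over finite sets of sentences. A \emph{tree} is a set of finite sequences of natural numbers closed under initial segments. We use the classical fact that the trees with an infinite branch form a complete analytic set, which is therefore not Borel \cite[Theorem 27.1]{kechris}.

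\begin{THE}\label{analytic}
Let $\cn$ be classical consequence. There is a consistent and decidable set of sentences $K$ with the following properties.
\begin{enumerate}
\item For every internal choice revision $\cro$ on the full domain, the set of inputs $A$ such that $K\cro A$ is consistent is complete analytic. In particular, it is not Borel.
\item For every countable ordinal $\xi$ there are an input $A$ and a sentence $\psi\in A$ such that $\mb{T}(K,A)=\emptyset$, although $\emptyset\nvdash^{\xi}_{K,n(A)}\neg\psi$.
\end{enumerate}
\end{THE}

On a consistent base and a finitely covered input, the outcome is consistent exactly when $A\not\equiv\{\bot\}$. By part 1, no Borel condition can play this role for arbitrary inputs.

\section{Conclusions}\label{concl}

Choice contraction and internal choice revision have been characterized for arbitrary bases and inputs in Zhang's logical setting (Theorems~\ref{contraction} and~\ref{main}). This settles the first problem in the conclusions of \cite{zhang}. The two restrictions of the earlier theorem turn out to be different in kind. Inconsistent bases can be admitted without any new logical notion, by passing to the core (Theorem~\ref{finitary}). Inputs that are not finitely covered make the earlier postulates unsatisfiable (Theorem~\ref{boundary}), and in classical logic they call for derivations of unbounded countable height (Theorem~\ref{analytic}).

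Some questions remain. The proof of Theorem~\ref{ubp} uses the countability of $\LL$, and we make no claim about the rule in uncountable languages. We have not determined whether strong uniformity reduces to a redundancy postulate like (Z8) for arbitrary inputs. Zhang's question about relational selection functions is also not addressed here. For the contraction step, Observation~\ref{core} translates it into a question about choice contraction alone.

\section*{Appendix: proofs}

\begin{proof}[Proof for Theorem \ref{contraction}]
\textit{1. From left to right:} $\cco$-inclusion is clear. If $\mb{S}(K,A)\neq\emptyset$, then by (S2) the set $K\cco A$ lies in a remainder, and Theorem~\ref{ubp} gives $\cco$-success. (S3) gives $\cco$-uniformity. If $\varphi\in K\setminus(K\cco A)$, then some selected remainder $K'$ omits $\varphi$. It includes $K\cco A$ and is maximal in $\mb{S}(K,A)$, so it witnesses $\cco$-relevance.

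\textit{From right to left:} Put $\gamma(K,\emptyset)=\{K\}$. If $\mb{Y}=K\rem A\neq\emptyset$ for some $A$ with $(K,A)\in\mb{D}$, put
\[\gamma(K,\mb{Y})=\{Y\in\mb{Y}\mid K\cco A\subseteq Y\}.\]
Otherwise put $\gamma(K,\mb{Y})=\mb{Y}$. By (S3) and $\cco$-uniformity, the displayed set does not depend on the choice of $A$. It is non-empty by (S2), $\cco$-success and Theorem~\ref{ubp}. So $\gamma$ is a selection function.

Let $(K,A)\in\mb{D}$. If $K\rem A=\emptyset$, then $\mb{S}(K,A)=\emptyset$. So $\cco$-relevance and $\cco$-inclusion give $K\cco A=K$, as required. Otherwise
\[K\cco A\subseteq\bigcap\gamma(K,K\rem A)\subseteq K.\]
Let $\varphi\in K\setminus(K\cco A)$, and take $K'$ as in $\cco$-relevance. By Theorem~\ref{ubp}, $K'$ extends to a remainder $Y$. This remainder is selected, since it includes $K\cco A$. If $\varphi$ were in $Y$, Theorem~\ref{ubp} would give $K'\cup\{\varphi\}\in\mb{S}(K,A)$. So $\varphi\notin Y$. Hence $K\cco A=\bigcap\gamma(K,K\rem A)$.

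\textit{2. From left to right:} Immediate from (S3).

\textit{From right to left:} Modify $\gamma$ so that for non-empty $\mb{Y}$ it ignores its first argument. If $\mb{Y}=K_1\rem A_1\neq\emptyset$ for some $(K_1,A_1)\in\mb{D}$, put $\gamma(K,\mb{Y})=\{Y\in\mb{Y}\mid K_1\cco A_1\subseteq Y\}$ for every $K$. For the other non-empty $\mb{Y}$, put $\gamma(K,\mb{Y})=\mb{Y}$. This is well defined by (S3) and $\cco$-strong uniformity, and it generates a unified choice contraction. The argument of part 1 shows that this contraction agrees with $\cco$ on $\mb{D}$.
\end{proof}

\begin{proof}[Proof for Theorem \ref{main}]
Let the domain be $\mb{K}\times\mb{A}$.

\textit{1. From left to right:} Let $\cro$ be generated by $\cco$ and $\meo$, and write $C=K\cco n(A)$. By Observation~\ref{core}(2), $K\ominus A=C$.

\textit{$\cro$-inclusion} and \textit{$\cro$-success} follow from $C\subseteq K$ and the definition of partial expansion.

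\textit{$\cro$-iteration:} By Observation~\ref{basic}(1), $C\cro A=C\meo A=K\cro A$.

\textit{$\cro$-consistency:} Use (S2) and Observation~\ref{basic}(2).

\textit{$\cro$-coincidence:} Under its hypotheses, Observation~\ref{basic}(3) gives $K\cro A=K\meo A$ and $K\cro B=K\meo B$. These sets are equal, because $K\psum A=K\psum B$ by Observation~\ref{sums}.

\textit{$\cro$-uniformity} and \textit{$\cro$-relevance} are instances of the corresponding postulates of Theorem~\ref{contraction}.

\medskip
\textit{From right to left:} We construct the contraction, then the expansion, and then check that they generate $\cro$.

\textit{The contraction.} Let $\mb{D}=\{(K,n(A))\mid K\in\mb{K},\ A\in\mb{A}\}$. Since $n$ is injective, we can define $K\cco n(A)=K\ominus A$ on $\mb{D}$. This operator satisfies $\cco$-inclusion by Observation~\ref{core}(3). It satisfies $\cco$-uniformity and $\cco$-relevance by the postulates of the same names for $\cro$.

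For $\cco$-success, suppose that $\mb{T}(K,A)\neq\emptyset$. Then $A\neq\emptyset$. If $K\ominus A\neq K$, then $\cro$-relevance gives a tenable superset of $K\ominus A$, and (S1) applies. If $K\ominus A=K$, then $K\subseteq K\cro A$. The latter set is consistent by $\cro$-consistency and meets $A$ by $\cro$-success. So $K$ is compatible with $A$. It is then a remainder, and is tenable by Theorem~\ref{ubp}.

By Theorem~\ref{contraction}, $\cco$ extends to a choice contraction on all pairs, which we also denote by $\cco$.

\textit{The expansion.} Call $(C,A)\in\mb{K}\times\mb{A}$ \emph{expansive} if $A\neq\emptyset$ and $C\subseteq C\cro A$. For such a pair, $\cro$-inclusion and $\cro$-success give $C\cro A\in C\psum A$. Define $\gamma'$ as follows:
\begin{enumerate}
\item[(i)] $\gamma'(C,\emptyset)=\{C\}$.
\item[(ii)] If $\mb{Y}=C\psum A$ for some expansive pair $(C,A)$, then $\gamma'(C,\mb{Y})=\{C\cro A\}$.
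\item[(iii)] Otherwise $\gamma'(C,\mb{Y})=\{Y\}$ for one $Y\in\mb{Y}$, chosen consistent if possible.
\end{enumerate}
To see that (ii) is unambiguous, let $(C,A)$ and $(C,B)$ be expansive with $C\psum A=C\psum B$. By Observation~\ref{sums}, either $A=B$ or all hypotheses of $\cro$-coincidence hold. In both cases $C\cro A=C\cro B$. So $\gamma'$ is a selection function. Let $\meo$ be the partial expansion that it generates.

Suppose that $\mb{Y}$ has a consistent member. In case (iii) the selected set is consistent. In case (ii), that member includes $C$ and meets $A$, so $C$ is compatible with $A$. Then $C\in\mb{T}(C,A)$, and the selected set $C\cro A$ is consistent by $\cro$-consistency. Thus $\meo$ is consistency-preserving.

\textit{The composition.} Let $(K,A)\in\mb{K}\times\mb{A}$ and $C=K\cco n(A)=K\ominus A$. Since $C\subseteq K$, we have $C\in\mb{K}$. Suppose that $A\neq\emptyset$. By the definition of the core and $\cro$-iteration, $C\subseteq K\cro A=C\cro A$. So $(C,A)$ is expansive, and
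\[(K\cco n(A))\meo A=C\meo A=C\cro A=K\cro A.\]
If $A=\emptyset$, there is no remainder, so $C=K$. Then $K\subseteq K\cro A$, and $\cro$-inclusion gives $K\cro A=K=C\meo A$.

\medskip
\textit{2.} If $\cro$ is generated by a unified contraction, then $\cro$-strong uniformity follows from Observation~\ref{core}(2) and Theorem~\ref{contraction}(2). Conversely, $\cro$-strong uniformity says that the operator $\cco$ defined above on $\mb{D}$ satisfies $\cco$-strong uniformity. By Theorem~\ref{contraction}(2) its extension can be taken unified. The rest of the construction is unchanged.
\end{proof}

\begin{proof}[Proof for Observation \ref{independent}]
Fix a choice contraction $\cco$ and a consistency-preserving partial expansion $\meo$, and write $C=K\cco n(A)$. Each operator below violates the named postulate. Except where a reason is given, its core is found by Observation~\ref{core}(1), and the other six postulates hold trivially or by the verifications in the left-to-right part of the preceding proof.

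\textit{$\cro$-inclusion.} Let $K\cro A=\{p,q\}$ if $A=\{p\}$ and $C=\emptyset$, and $K\cro A=C\meo A$ otherwise. Inclusion fails at $(\emptyset,\{p\})$. Every outcome includes $C$, and no set $A^1$ or $A^2$ equals $\{p\}$, so the core is still $C$. The outcome depends only on $C$ and $A$, which gives iteration. If $p\in K$ and $A=\{p\}$, then $p$ is in every remainder, so no instance of coincidence is affected.

\textit{$\cro$-success.} Let $K\cro A=C$. The core is $C$, and success fails at $(\emptyset,\{p\})$.

\textit{$\cro$-iteration.} Take a consistency-preserving partial expansion $\meo'$ with $\emptyset\meo'\{p,q\}\neq\emptyset\meo\{p,q\}$. Let $K\cro A=C\meo A$ if $C=K$, and $K\cro A=C\meo' A$ otherwise. The core is $C$. By Observation~\ref{basic}(3), coincidence concerns only the first case. Iteration fails at $(\{\bot\},\{p,q\})$.

\textit{$\cro$-consistency.} Let $K\cro A=K\cup A$. The core is $K$, and consistency fails at $(\{p\},\{\neg p\})$.

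\textit{$\cro$-coincidence.} Enumerate $\LL$ so that $p,q,r$ come first, in this order. Let $K\cro\emptyset=K$. For $A\neq\emptyset$, let $K\cro A=C\cup\{\psi\}$, where $\psi$ is the first member of $A$ consistent with $C$, or the first member of $A$ if there is no such member. The core is $C$. Coincidence fails for $K=\{p,r\}$, $A=\{p,q\}$ and $B=\{q,r\}$.

\textit{$\cro$-uniformity.} Follow the construction with the fixed $\meo$. When there are remainders, select all of them if $A\equiv\{\top\}$. For other inputs select exactly one, depending only on the remainder set. The core is the result of this contraction step. Uniformity fails for $K=\{p,\neg p\}$ and the inputs $\{\top\}$ and $\{q\}$.

\textit{$\cro$-relevance.} Let $K\cro A=\emptyset\meo A$. The core is $\emptyset$. If $\mb{T}(K,A)\neq\emptyset$, then $A$ has a consistent member, so consistency holds. The hypotheses of coincidence give $K\subseteq A\cap B$, and hence $A=B$. Relevance fails at $(\{p\},\{q\})$.
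\end{proof}

\begin{proof}[Proof for Theorem \ref{finitary}]
All the domains in question are admissible. On them, tenability is compatibility by Observation~\ref{covered}. So the first claim of part 1 is a case of Theorem~\ref{main}. We next prove the first claim of part 2, and then both claims about unified operators.

\textit{From left to right:} (Z1) and (Z2) are $\cro$-inclusion and $\cro$-success. By Observations~\ref{basic}(4) and~\ref{core}(2), $K\ominus A=K\cap(K\cro A)$. So (Z3), (Z6) and (Z7) are $\cro$-iteration, $\cro$-uniformity and $\cro$-relevance. If $A\not\equiv\{\bot\}$, then either $A=\emptyset$ and $K\cro A=K$, or $\emptyset$ is compatible with $A$ and $\cro$-consistency applies. This gives (Z4). Under the hypotheses of (Z5), both contractions leave $K$ unchanged by Observation~\ref{basic}(4). So $\cro$-coincidence gives (Z5).

\textit{From right to left:} Put $D=K\cap(K\cro A)$. If $B\in\mb{A}$ and $B\equiv A$, then (Z6) gives $K\cap(K\cro B)=D$. With (Z1), it follows that $D\subseteq K\cro B\subseteq D\cup B$. So $K\ominus A=D$ by Observation~\ref{core}(1). Now $\cro$-iteration, $\cro$-uniformity and $\cro$-relevance follow from (Z3), (Z6) and (Z7). If $\mb{T}(K,A)\neq\emptyset$, then $A$ has a consistent member, so (Z4) gives $\cro$-consistency. Under the hypotheses of $\cro$-coincidence, two uses of (Z5) give $K\cro A=K\cro(A\cup B)=K\cro B$. Theorem~\ref{main} now applies.

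\textit{Unified operators.} Let $\cro$ be an internal choice revision on one of the domains $\mb{K}\times\mb{A}$. In both parts the additional postulate is (Z8) with the proviso read as $K\cup W\in\mb{K}$. We show that it is equivalent to $\cro$-strong uniformity.

Under the hypotheses of (Z8), $K$ and $K\cup W$ have the same subsets compatible with $A$, and $\emptyset$ is one of them. So $\cro$-strong uniformity gives $K\ominus A=(K\cup W)\ominus A$. Then $\cro$-iteration gives $K\cro A=(K\cup W)\cro A$.

Conversely, assume (Z8), and let $\mb{T}(K_1,A)=\mb{T}(K_2,B)\neq\emptyset$. Let $K_0\subseteq K_1\cap K_2$ be the union of this family. Every $A'\in\mb{A}$ with $A'\equiv A$ has a consistent member, and no $\{\varphi\}$ with $\varphi\in K_1\setminus K_0$ is compatible with it. So (Z8) gives $K_1\cro A'=K_0\cro A'$ for all these $A'$, whence $K_1\ominus A=K_0\ominus A$. Likewise $K_2\ominus B=K_0\ominus B$. Compatibility does not depend on the base, so
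\[\mb{T}(K_0,A)=\mb{T}(K_1,A)=\mb{T}(K_2,B)=\mb{T}(K_0,B).\]
By $\cro$-uniformity $K_0\ominus A=K_0\ominus B$, and thus $K_1\ominus A=K_2\ominus B$.
\end{proof}

\begin{proof}[Proof for Theorem \ref{analytic}]
Name the variables $r,u_0,v_0,u_1,v_1,\ldots$. Let $s$ and $t$ range over non-empty finite sequences of natural numbers. Code $s=(s_0,\ldots,s_k)$ by the binary word $0^{s_0}1\,0^{s_1}1\cdots0^{s_k}1$. Let $\sigma_s$ be the conjunction of literals which says that the truth values of $u_0,u_1,\ldots$ begin with this word. The code of $s$ is a prefix of the code of $t$ iff $s$ is an initial segment of $t$. Hence a set of sentences $\sigma_s$ is consistent iff its indices form a chain under the initial segment relation.

Let $\kappa_m=v_0\wedge\cdots\wedge v_m$, and put
\[K=\{r\vee\sigma_s\mid s\text{ a non-empty finite sequence}\}\cup\{\kappa_m\mid m\in\mb{N}\}.\]
This set is decidable, and it is satisfied by making all variables true. For a tree $T$, put
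\[A_T=\{\neg r\wedge\neg v_0\}\cup\{\neg r\wedge\sigma_s\wedge\neg v_m\mid s\notin T,\ m\in\mb{N}\}.\]
Whether a given sentence belongs to $A_T$ depends on at most one coordinate of $T$. So the map $T\mapsto A_T$ is continuous.

For $X\subseteq K$, let $I(X)=\{s\mid r\vee\sigma_s\in X\}$ and $J(X)=\{m\mid\kappa_m\in X\}$. The set $X$ is consistent with $\neg r\wedge\neg v_0$ iff
\begin{enumerate}
\item[(a)] $I(X)$ is a chain and $J(X)=\emptyset$.
\end{enumerate}
It is consistent with $\neg r\wedge\sigma_s\wedge\neg v_m$ iff $I(X)\cup\{s\}$ is a chain and all members of $J(X)$ are less than $m$. So it is consistent with some member of $A_T$ of this second form iff
\begin{enumerate}
\item[(b)] $I(X)\cup\{s\}$ is a chain for some $s\notin T$, and $J(X)$ is finite.
\end{enumerate}
For $x\in\mb{N}^{\mb{N}}$, let $X_x=\{r\vee\sigma_s\mid s\text{ is an initial segment of }x\}$. We claim that
\begin{equation}\tag{$\star$}
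K\rem n(A_T)=\{X_x\mid x\text{ is an infinite branch of }T\}.
\end{equation}

Let $X$ be a remainder. It does not satisfy (b), since (b) is preserved when a new $\kappa_m$ is added. So it satisfies (a), and $X\subseteq X_x$ for some $x$. Since $X_x$ satisfies (a) too, $X=X_x$. As (b) fails, every initial segment of $x$ is in $T$.

Conversely, let $x$ be an infinite branch of $T$. Then $X_x$ satisfies (a). Let $X_x\subseteq X\subseteq K$, with $X$ compatible with $A_T$. A finite sequence comparable with all initial segments of $x$ is itself one of them, and so belongs to $T$. Hence $X$ cannot satisfy (b), and (a) forces $X=X_x$. This proves $(\star)$.

\textit{1.} Let $E=\{A\mid K\rem n(A)\neq\emptyset\}$. A set $X$ is compatible with $A$ iff some $\psi\in A$ is consistent with every finite subset of $X$. This is a Borel condition on $(X,A)$. The condition $X\in K\rem n(A)$ says that $X\subseteq K$ is compatible with $A$ and that no $X\cup\{\chi\}$ with $\chi\in K\setminus X$ is. So it is Borel as well, and its projection $E$ is analytic. By $(\star)$, $A_T\in E$ iff $T$ has an infinite branch. Since $A_T$ is never empty, both $E$ and $E\cup\{\emptyset\}$ are complete analytic. By Observation~\ref{basic}(2), $E\cup\{\emptyset\}$ is the set of inputs with a consistent outcome.

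\textit{2.} For $X\subseteq K$ and $\alpha\in\LL$, let $H^{\xi}(X,\alpha)=\{A\mid X\vdash^{\xi}_{K,n(A)}\alpha\}$. If $X\vdash\alpha$, this set is all of $\mathcal{P}(\LL)$. Otherwise
\[H^{\xi}(X,\alpha)=\bigcup_{\chi\in K,\ \lambda\in\LL}\Bigl(\{A\mid\lambda\in A\}\cap\bigcap_{X'}\bigcup_{\eta<\xi}H^{\eta}(X',\alpha)\Bigr).\]
Here $X'$ ranges over $X\cup\{\chi\}$ and the countably many sets $X\cup F$ with $F\subseteq K$ finite and $F\cup\{\chi\}\vdash\neg\lambda$. By induction, $H^{\xi}(X,\alpha)$ is Borel for every countable $\xi$. Hence so is
\[G^{\xi}=\bigcap_{\psi\in\LL}\bigl(\{A\mid\psi\notin A\}\cup H^{\xi}(\emptyset,\neg\psi)\bigr).\]
If $A\in G^{\xi}$, then $\emptyset\notin\mb{T}(K,A)$, so $A\notin E$ by (S1) and (S2). The complement of $E$ is not Borel, so it contains some $A\notin G^{\xi}$. For this input $\mb{T}(K,A)=\emptyset$, while $\emptyset\nvdash^{\xi}_{K,n(A)}\neg\psi$ for some $\psi\in A$.
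\end{proof}

\end{document}
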